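\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bbb}{\mathbf{b}}
\newcommand{\bbp}{\mathbf{p}}
\newcommand{\bbq}{\mathbf{q}}
\newcommand{\bbr}{\mathbf{r}}
\newcommand{\bbs}{\mathbf{s}}
\newcommand{\bbv}{\mathbf{v}}
\newcommand{\bbw}{\mathbf{w}}
\newcommand{\bbx}{\mathbf{x}}
\newcommand{\bby}{\mathbf{y}}
\newcommand{\bbz}{\mathbf{z}}
\newcommand{\bbl}{\boldsymbol{\ell}}
\newcommand{\bbo}{\boldsymbol{\omega}}
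\newcommand{\bbD}{\boldsymbol{\Delta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\demand}{\bbx^{\mathcal{D}}}
\newcommand{\demandnb}{x^{\mathcal{D}}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Proportional Response Has Constant Regret\\ under Gross Substitutes and Normal Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proportional response converges to a competitive equilibrium when all buyers use it and their demands satisfy gross substitutes and normality. We ask what it guarantees to one such buyer when the others behave arbitrarily. Throughout, utilities are monotone, quasi-concave and differentiable, with single-valued demand, and the buyer starts with equal bids on $m$ goods. We prove that against every sequence of positive prices, her purchases in $T$ rounds are worth at least $T-\log m$ rounds of her optimal bundle at the geometric means of those prices. On this class of buyers, no rule that bids before seeing the current prices has a smaller worst-case regret than $\log m$. Outside the class, proportional response still has regret at most $\log m$ whenever any online rule has sublinear regret against this benchmark. If either gross substitutes or normality is dropped, there may be no such rule. For agents with both properties, we deduce that their time-averaged bundles satisfy an approximate core guarantee whatever the other agents do, and that the time averages form an $O(1/T)$-approximate equilibrium when everyone follows the rule. This holds in Fisher markets and, for the lazy and non-lazy versions of the rule, in Arrow-Debreu markets.
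\end{abstract}

\section{Introduction}

A competitive equilibrium gives each trader the best bundle she can afford at the going prices~\citep{AD54}. Market dynamics explain how decentralized trade can lead to such an outcome, but their analyses usually assume that all traders follow the prescribed rule. A trader who is deciding whether to adopt a rule cannot check this assumption. She needs to know what the rule does for her when it fails.

Proportional response (PR) is a natural rule for which to raise this issue. Each buyer splits her budget into bids, each good is divided in proportion to the bids on it, and each buyer computes her next bids from the bundle she has just received. Convergence has been proved for several classes of linear and constant elasticity of substitution (CES) markets~\citep{WZ07,Zhang11,BDX11,CCT18,BDR21}.

\citet{CCT25} extended PR to every differentiable utility $u$. In their rule, a buyer with unit budget who received the bundle $\bbx^t$ next bids
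\begin{equation}\label{eq:pr}
b_j^{t+1}=\frac{x_j^t\,\nabla_j u(\bbx^t)}{\sum_k x_k^t\,\nabla_k u(\bbx^t)}
\end{equation}
on good $j$. They proved convergence when all buyers use this rule, all demands have the gross substitutes (GS) property, and all goods are normal. Their proof sums an inequality over the buyers and cancels the error terms by market clearing. It gives no bound on the utility of a buyer whose competitors behave differently. This leads to our question: what does rule \eqref{eq:pr} guarantee to a single buyer when the prices are arbitrary?

\paragraph{Our contributions.}
Let the buyer start with equal bids on $m$ goods and face positive prices $\bbp^0,\dots,\bbp^{T-1}$. Let $\tilde p_j$ be the geometric mean of the prices of good $j$, and let $\bby$ be her optimal bundle at $\tilde\bbp$. Under the regularity conditions of Assumption~\ref{as:reg}, we show that GS and normality imply
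\begin{equation}\label{eq:intro}
u\left(\frac{\bbx^0+\dots+\bbx^{T-1}}{T-\log m}\right)\ \ge\ u(\bby)\qquad\text{for every }T>\log m .
\end{equation}
More precisely, let $D_\bby(\bbx)$ be the largest $d$ such that $\bbx/d$ is at least as good as $\bby$. We prove that the \emph{regret} $T-\sum_t D_\bby(\bbx^t)$ is at most $\log m$ (Theorem~\ref{thm:regret}). We make four comments on this bound.
\begin{enumerate}
\item It needs no bound on the prices, on their fluctuations, or on the elasticity of demand. It depends only on the buyer's preferences, and not on the utility function chosen to represent them.
\item Geometric means are at most arithmetic means. So $\bby$ is at least as good as every fixed bundle that the buyer could have bought in all $T$ rounds with the same total money, even with hindsight and free credit. The benchmark is a fixed bundle, and not a fixed vector of bids.
\item The constant $\log m$ is optimal on this class of buyers among rules that bid before seeing the current prices. If the geometric mean is replaced by any lower power mean, the worst-case regret of every such rule is at least polynomial in $m$ (Theorem~\ref{thm:lower}).
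\item PR meets the benchmark whenever it can be met at all. For any utility satisfying Assumption~\ref{as:reg}, if some online rule has regret $o(T)$, even a rule that sees each round's prices before bidding, then PR has regret at most $\log m$ (Theorem~\ref{thm:universal}). Two examples with two goods show that no such rule need exist when either GS or normality is dropped.
\end{enumerate}

In a market, the bound applies separately to each agent who satisfies our assumptions and follows PR. Up to a factor $1-\varepsilon$ in quantities, no group of these agents would be better off leaving with its share of the goods, however the others bid. If everyone follows PR, the average allocation and the geometric mean prices form an $\varepsilon$-equilibrium. In this notion markets clear exactly, every agent's bundle is nearly optimal, and the budget constraints hold approximately in aggregate. For Fisher markets, $\varepsilon=(\log m)/T$ (Theorem~\ref{thm:fisher}). For exchange markets with $n$ agents who start with equal money and spend a fraction $\alpha\in(0,1]$ of their money each round, $\varepsilon=(\log m+\alpha^{-1}\log n)/T$ (Theorem~\ref{thm:exchange}). By comparison, \citet{CCT25} give a rate for prices in Fisher markets. They give no rate for allocations or for exchange markets, and their exchange result requires $\alpha<1$.

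\vspace{0.1in}
We start from their observation that $\bbx^t$ is the buyer's demand at a certain personal price vector. The geometric means of these personal prices exceed those of the true prices by a factor of at most $m^{1/T}$. The main step is Lemma~\ref{lem:key}: if $\bby$ is the demand at $\bbp$ and $\bbx$ is the demand at $\bbq$, both for a unit budget, then
\[
D_\bby(\bbx)\ \ge\ 1+\sum_j p_jy_j\log\frac{p_j}{q_j}.
\]
The central inequality of \citet[Lemma~13]{CCT25} has the cost $\bbp\cdot\bbx$ on the left. It follows from ours, because $D_\bby(\bbx)\le\bbp\cdot\bbx$. A lower bound on cost does not suffice for our purpose, since an expensive bundle can be a poor one. We obtain the stronger inequality by a different argument. It moves first along the indifference surface of $\bby$, using GS and utility maximization, and then along an income expansion path, using GS and normality.

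\paragraph{Further Related Work.}
The linear case of \eqref{eq:intro} is classical. For $u(\bbx)=\sum_ja_jx_j$, rule \eqref{eq:pr} is the uniform buy-and-hold portfolio, and
$\prod_tu(\bbx^t)=\frac1m\sum_j\prod_t(a_j/p_j^t)\ge u(\bby)^T/m$; see \citet{Cover91} and \citet{CL06}. Our telescoping step is this same calculation. For non-homogeneous utilities it is not enough. Their indifference surfaces have different shapes, and the one that matters is not known until all the prices have been seen.

Several papers study PR outside a fixed, synchronous market. \citet{CHN19} track the equilibrium of a changing CES market, and \citet{KLN23} allow adversarial update schedules in linear markets. \citet{LT24} study incentives to deviate in linear markets. The closest in aim is \citet{YLCL24}, who bound individual regret in stochastic online Fisher markets. There all buyers use an online version of PR, and the bound grows with $T$ and with the corruption of the input. \citet{TZ26} and \citet{TXZ27} extend the convergence theorem for GS utilities to public goods and to production, again with all buyers following the rule. We know of no earlier guarantee against arbitrary prices for general GS utilities.

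The function $D_\bby$ is the quantity index of \citet{Malmquist53}; its duality with the expenditure function is described by \citet{Deaton79}. The comparison of fluctuating prices with their mean, for a consumer who sees the prices, goes back to \citet{Waugh44}. Our impossibility argument uses a two-phase adversary, in the manner of \citet{MTY09}.

\paragraph{Roadmap}
Section~\ref{sec:setting} describes the buyer and defines regret. Section~\ref{sec:regret} states and proves the regret bounds. Sections~\ref{sec:fisher} and~\ref{sec:exchange} apply them to Fisher markets and to exchange markets.

\paragraph{Notations}
Vectors are bold, and $\one$ is the all-ones vector. Inequalities between vectors, including strict ones, hold in every coordinate. Logarithms are natural, and $a^+=\max\{a,0\}$. Sums and products over $t$ run from $0$ to $T-1$ unless stated otherwise.

\section{Setting of a single buyer}\label{sec:setting}

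There are $m\ge2$ divisible goods and one buyer with utility $u:\RR^m_{\ge0}\to\RR$.

\begin{assumption}[Regularity]\label{as:reg}
The function $u$ is continuous, nondecreasing and quasi-concave. At every $\bbx>0$ it is differentiable, with $\nabla u(\bbx)>0$. For every $\bbp>0$ it has a unique maximizer $\demand(\bbp)$ on $\{\bbx\ge0:\bbp\cdot\bbx\le1\}$.
\end{assumption}

This covers the continuous, differentiable, strictly concave and strictly increasing utilities considered by \citet{CCT25}. It also covers Cobb--Douglas utilities and CES utilities with finite exponent $\rho<1$ and positive weights.

\paragraph{Buyer Demand}
The demand for a budget $e>0$ is $\demand(\bbp,e)=\demand(\bbp/e)$. Assumption~\ref{as:reg} gives $u(\bbx+\epsilon\one)>u(\bbx+\frac\epsilon2\one)\ge u(\bbx)$ for $\epsilon>0$. Hence the buyer exhausts her budget, and $u(\demand(\bbp))>u(\mathbf 0)$. We write
\[
s_j(\bbp)=p_j\,\demandnb_j(\bbp)
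\]
for the share of the budget spent on good $j$, so that $\sum_js_j(\bbp)=1$.

\begin{assumption}[Gross Substitutes and Normal Goods]\label{as:gs}
\leavevmode
\begin{itemize}
\item \textbf{GS:} if $\bbp\le\bbp'$ and $p_j=p_j'$, then $\demandnb_j(\bbp)\le\demandnb_j(\bbp')$.
\item \textbf{Normality:} if $e\le e'$, then $\demand(\bbp,e)\le\demand(\bbp,e')$.
\end{itemize}
\end{assumption}

The rest of this section uses only Assumption~\ref{as:reg}.

\paragraph{Corresponding Price}
Following \citet{CCT25}, the corresponding price of a bundle $\bbx>0$ is
$\bbq(\bbx)=\nabla u(\bbx)/(\bbx\cdot\nabla u(\bbx))$.

\begin{observation}\label{obs:corr}
For every $\bbx>0$, $\demand(\bbq(\bbx))=\bbx$.
\end{observation}
\begin{proof}
We have $\bbq(\bbx)\cdot\bbx=1$. If $u(\bbz)>u(\bbx)$, then $u(\tau\bbz)>u(\bbx)$ for some $\tau\in(0,1)$. Quasi-concavity gives $\nabla u(\bbx)\cdot(\tau\bbz-\bbx)\ge0$, so $\bbq(\bbx)\cdot\bbz\ge1/\tau>1$.
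\end{proof}

\paragraph{Quantity Index and Expenditure}
Fix a bundle $\bby$ with $u(\bby)>u(\mathbf 0)$. For $\bbx\ge0$ and $\bbw>0$, define
\[
D_\bby(\bbx)=\sup\big(\{0\}\cup\{d>0:u(\bbx/d)\ge u(\bby)\}\big),
\qquad
c_\bby(\bbw)=\min\{\bbw\cdot\bbz:u(\bbz)\ge u(\bby)\}.
\]
Thus $D_\bby(\bbx)$ is the number of rounds for which $\bbx$ can keep the buyer as well off as $\bby$, and $c_\bby(\bbw)$ is the cost of one such round. If $u$ is homogeneous of degree one, then $D_\bby(\bbx)=u(\bbx)/u(\bby)$. The following facts are standard; we include their proof because our bundles may have zero coordinates.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}[(a)]
\item For $d>0$, $D_\bby(\bbx)\ge d$ if and only if $u(\bbx/d)\ge u(\bby)$. The function $D_\bby$ is finite, nondecreasing, superadditive and upper semicontinuous.
\item $c_\bby(\bbw)>0$ and $D_\bby(\bbx)\le\bbw\cdot\bbx/c_\bby(\bbw)$.
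\item $c_\bby$ is differentiable, with $\nabla c_\bby(\bbw)=\demand(\bbw/c_\bby(\bbw))$. Moreover, $c_\bby(\bbw)=1$ if and only if $u(\demand(\bbw))=u(\bby)$.
\item If $\bbx>0$, then $D_\bby(\bbx)>0$, and the vector $\bbv=\bbq(\bbx/D_\bby(\bbx))$ satisfies $\bbv\cdot\bbx=D_\bby(\bbx)$ and $\bbv\cdot\bbx'\ge D_\bby(\bbx')$ for all $\bbx'\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $K=\{\bbz:u(\bbz)\ge u(\bby)\}$ is closed, convex and upward closed, and $\mathbf 0\notin K$. So $D_\bby$ is finite and nondecreasing, and $\{D_\bby\ge d\}=dK$ is closed for $d>0$. Superadditivity follows from $dK+d'K\subseteq(d+d')K$, or from monotonicity when one of the two values is zero. This proves (a). Part (b) holds because $\mathbf 0\notin K$ and $\bbx/D_\bby(\bbx)\in K$ whenever $D_\bby(\bbx)>0$.

For (c), no bundle of cost at most $c_\bby(\bbw)$ has utility above $u(\bby)$, since a slightly smaller multiple of it would lie in $K$ and cost less. So every cost minimizer has utility $u(\bby)$ and equals $\demand(\bbw/c_\bby(\bbw))$. The supergradients of the concave function $c_\bby$ are the cost minimizers, and a concave function with a unique supergradient at a point is differentiable there~\citep[Corollary~23.5.3 and Theorem~25.1]{Rock70}. This gives the gradient formula and the ``only if'' direction. Conversely, if $u(\demand(\bbw))=u(\bby)$, then $c_\bby(\bbw)\le1$. Strict inequality would leave money to buy a better bundle than $\demand(\bbw)$.

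For (d), a large multiple of $\bbx$ dominates $\bby$, so $D_\bby(\bbx)>0$. By (a) and continuity, $\bbz=\bbx/D_\bby(\bbx)$ has $u(\bbz)=u(\bby)$. Observation~\ref{obs:corr} and (c) give $c_\bby(\bbv)=1$. Now use (b) and $\bbv\cdot\bbz=1$.
\end{proof}

\paragraph{Regret}
In each round $t=0,\dots,T-1$, the buyer chooses bids $\bbb^t\ge0$ with $\sum_jb_j^t\le1$. The prices are $\bbp^t>0$, and she receives $x_j^t=b_j^t/p_j^t$. A bidding rule may be randomized and may depend on $u$ and $T$. It is \emph{blind} if $\bbb^t$ uses only the prices of earlier rounds, and \emph{informed} if it may also use $\bbp^t$.

\begin{definition}[Regret]\label{def:regret}
Let $\tilde p_j=(\prod_tp_j^t)^{1/T}$ and $\bby=\demand(\tilde\bbp)$. The buyer's regret is
\[
\Reg_T=T-\sum_tD_\bby(\bbx^t).
\]
The worst-case regret of a rule is the supremum of its expected regret over all fixed sequences of $T$ positive price vectors.
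\end{definition}

\section{Proportional Response against arbitrary prices}\label{sec:regret}

From now on, PR means rule \eqref{eq:pr} started from $b_j^0=1/m$. It is a deterministic blind rule that does not use $T$. Its bids and bundles are always strictly positive, and its update can be written as
\begin{equation}\label{eq:update}
b_j^{t+1}=x_j^t\,q_j(\bbx^t)=b_j^t\,\frac{q_j(\bbx^t)}{p_j^t}.
\end{equation}

\subsection{Regret Results}

\begin{theorem}\label{thm:regret}
Under Assumptions~\ref{as:reg} and~\ref{as:gs}, PR has $\Reg_T\le\log m$ for every $T$ and every sequence of positive prices. In particular, \eqref{eq:intro} holds.
\end{theorem}

Since the bound holds for each sequence, it also holds when the prices react to the buyer's bids.

\begin{theorem}\label{thm:universal}
Under Assumption~\ref{as:reg} alone, the following are equivalent.
\begin{enumerate}[(i)]
\item Some informed rule has worst-case regret $o(T)$.
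\item For all $\bbp,\bbq>0$, with $\bby=\demand(\bbp)$,
\begin{equation}\label{eq:key}
D_\bby(\demand(\bbq))\ \ge\ 1+\sum_js_j(\bbp)\log\frac{p_j}{q_j}.
\end{equation}
\item PR has $\Reg_T\le\log m$ for every $T$ and every sequence of positive prices.
\end{enumerate}
There is a utility with normal goods for which these statements fail, and there is a GS utility for which they fail.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $m\ge2$ and $\delta>0$, there are a horizon $T$ and a utility satisfying Assumptions~\ref{as:reg} and~\ref{as:gs} for which every blind rule has worst-case regret at least $\log m-\delta$. If $\tilde p_j$ in Definition~\ref{def:regret} is replaced by $(\frac1T\sum_t(p_j^t)^{-\theta})^{-1/\theta}$ for some $\theta>0$, the same holds with $(m^\theta-1)/\theta$ in place of $\log m$.
\end{theorem}

We prove these theorems in Sections~\ref{sec:pf-regret}, \ref{sec:pf-universal} and~\ref{sec:pf-lower}.

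\subsection{Proof of Theorem~\ref{thm:regret}}\label{sec:pf-regret}

The proof rests on the following lemma, whose proof is in Section~\ref{sec:pf-key}.

\begin{lemma}\label{lem:key}
Under Assumptions~\ref{as:reg} and~\ref{as:gs}, inequality \eqref{eq:key} holds for all $\bbp,\bbq>0$.
\end{lemma}

Summing this inequality along a run of PR gives a bound for any reference price. We will use this freedom in the market applications.

\begin{lemma}\label{lem:sum}
Suppose that Assumption~\ref{as:reg} holds and that \eqref{eq:key} holds for all positive price vectors. Then for every price sequence and every $\bbp>0$, with $\bby=\demand(\bbp)$, the bundles of PR satisfy
\[
\sum_tD_\bby(\bbx^t)\ \ge\ T+T\sum_js_j(\bbp)\log\frac{p_j}{\tilde p_j}-\log m .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:update}, for every good $j$,
\[
\sum_t\log q_j(\bbx^t)=T\log\tilde p_j+\log\frac{b_j^T}{b_j^0}\ \le\ T\log\tilde p_j+\log m .
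\]
By Observation~\ref{obs:corr} and \eqref{eq:key} with $\bbq=\bbq(\bbx^t)$,
\[
D_\bby(\bbx^t)\ \ge\ 1+\sum_js_j(\bbp)\big(\log p_j-\log q_j(\bbx^t)\big).
\]
Sum over $t$ and use $\sum_js_j(\bbp)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
By Lemma~\ref{lem:key}, we may apply Lemma~\ref{lem:sum} with $\bbp=\tilde\bbp$. It gives $\sum_tD_\bby(\bbx^t)\ge T-\log m$. By superadditivity, $D_\bby(\sum_t\bbx^t)\ge T-\log m$. By Lemma~\ref{lem:basic}(a), this is \eqref{eq:intro}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:pf-key}

Fix $\bbp>0$ and $\bby=\demand(\bbp)$, and write $D=D_\bby$ and $c=c_\bby$. Note that $c(\bbp)=1$, and that $c$ is nondecreasing and homogeneous of degree one. We split the passage from $\bbp$ to $\bbq$ into a change of relative prices at constant utility and a change of income at constant prices. Each part has its own inequality.

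\begin{lemma}\label{lem:cost}
Under Assumption~\ref{as:reg} and GS, $\log c(\bbq)\le\sum_js_j(\bbp)\log(q_j/p_j)$ for all $\bbq>0$.
\end{lemma}

\begin{lemma}\label{lem:income}
Under Assumptions~\ref{as:reg} and~\ref{as:gs}, if $\bbw>0$ and $c(\bbw)=1$, then $D(\demand(\bbw,\lambda))\ge1+\log\lambda$ for all $\lambda>0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put $\bbw=\bbq/c(\bbq)$ and $\lambda=1/c(\bbq)$. Then $c(\bbw)=1$ and $\demand(\bbw,\lambda)=\demand(\bbq)$. Lemmas~\ref{lem:income} and~\ref{lem:cost} give
\[
D(\demand(\bbq))\ \ge\ 1-\log c(\bbq)\ \ge\ 1+\sum_js_j(\bbp)\log\frac{p_j}{q_j}.\qedhere
\]
\end{proof}

Both lemmas use GS only through the following known fact; compare the proof of Lemma~3 in \citet{CCT25}.

\begin{claim}\label{clm:gs}
Let $\bbw,\bbw'>0$ and $A=\{j:w_j'>w_j\}$. Under GS, $\sum_{j\in A}s_j(\bbw')\le\sum_{j\in A}s_j(\bbw)$.
\end{claim}
\begin{proof}
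Let $\bbv$ be the coordinatewise minimum of $\bbw$ and $\bbw'$. It agrees with $\bbw$ on $A$, so GS gives $s_j(\bbv)\le s_j(\bbw)$ for $j\in A$. It agrees with $\bbw'$ outside $A$, so GS gives $s_j(\bbv)\le s_j(\bbw')$ for $j\notin A$. Since shares sum to one,
\[
\sum_{j\in A}s_j(\bbw')\le\sum_{j\in A}s_j(\bbv)\le\sum_{j\in A}s_j(\bbw).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
For $\bbl\in\RR^m$, let
\[
\gamma(\bbl)=\log c\big(p_1\exp(\ell_1),\dots,p_m\exp(\ell_m)\big),
\qquad
g(\bbl)=\gamma(\bbl)-\bbs(\bbp)\cdot\bbl .
\]
We must show that $g\le0$. We have $g(\mathbf 0)=0$ and $\gamma(\bbl)\le\max_j\ell_j$, so $g(\bbl)\le2\|\bbl\|_2$. Fix $\eta>0$. The function $g(\bbl)-\frac\eta2\|\bbl\|_2^2$ then attains its maximum at some point $\bbl$. We show that this point is $\mathbf 0$.

Put $w_j=p_j\exp(\ell_j-\gamma(\bbl))$, so that $c(\bbw)=1$. By Lemma~\ref{lem:basic}(c), $u(\demand(\bbw))=u(\bby)$ and $\nabla\gamma(\bbl)=\bbs(\bbw)$. The first-order condition is therefore
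\begin{equation}\label{eq:foc}
\bbs(\bbw)-\bbs(\bbp)=\eta\,\bbl .
\end{equation}
In particular, $\sum_j\ell_j=0$. Let
\[
A=\{j:w_j>p_j\}=\{j:\ell_j>\gamma(\bbl)\}.
\]

Suppose that $A$ is neither empty nor the set of all goods. Every coordinate of $\bbl$ in $A$ exceeds every coordinate outside $A$, so the average of $\bbl$ over $A$ exceeds its overall average, which is zero. By \eqref{eq:foc}, $\sum_{j\in A}s_j(\bbw)>\sum_{j\in A}s_j(\bbp)$. This contradicts Claim~\ref{clm:gs}.

Hence $\bbw\le\bbp$ or $\bbw\ge\bbp$. The demand at the higher of these two price vectors is affordable at the lower one, and the two demands have equal utility. By uniqueness they coincide. So $\bbs(\bbw)\le\bbs(\bbp)$ or $\bbs(\bbw)\ge\bbs(\bbp)$. Both vectors sum to one, so they are equal, and \eqref{eq:foc} gives $\bbl=\mathbf 0$.

We conclude that $g(\bbl')\le\frac\eta2\|\bbl'\|_2^2$ for all $\bbl'$. Letting $\eta\to0$ finishes the proof.
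\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:income}]
Write $\bbx(\mu)=\demand(\bbw/\mu)$ and $f(\mu)=D(\bbx(\mu))$. By normality, both are nondecreasing in $\mu$. Lemma~\ref{lem:basic} gives $f(\mu)\le\bbw\cdot\bbx(\mu)=\mu$ and $u(\bbx(1))=u(\bby)$, so $f(1)=1$. We prove that
\begin{align}
f(\nu)-f(\mu)&\ \ge\ \frac{\nu-\mu}{\nu}&&\text{if }1\le\mu<\nu,\label{eq:up}\\
f(\nu)-f(\mu)&\ \le\ \frac{\nu-\mu}{\mu}&&\text{if }0<\mu<\nu\le1.\label{eq:down}
\end{align}
In both cases put $\bbD=\bbx(\nu)-\bbx(\mu)$. Then $0\le\bbD\le\bbx(\nu)$ and $\bbw\cdot\bbD=\nu-\mu$. The idea is that scaling a bundle down raises all of its corresponding prices, and scaling it up lowers them. We add $\epsilon\one$ to the bundle so that these prices exist.

\paragraph{Case 1: $1\le\mu<\nu$.}
For $\epsilon>0$, let
\[
d=D(\bbx(\nu)+\epsilon\one),\qquad
\bbz=\frac{\bbx(\nu)+\epsilon\one}{d},\qquad
\bbv=\bbq(\bbz),\qquad
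\bbr=\frac{\bbw}{\nu}.
\]
Since $d\ge f(\nu)\ge1$, we have $\bbz\le\bbx(\nu)+\epsilon\one$. The demands at $\bbv$ and $\bbr$ are $\bbz$ and $\bbx(\nu)$. So Claim~\ref{clm:gs}, with $A=\{j:r_j>v_j\}$, gives
\[
\sum_{j\in A}r_jx_j(\nu)\ \le\ \sum_{j\in A}v_jz_j\ \le\ \sum_{j\in A}v_jx_j(\nu)+\epsilon\|\bbr\|_1 .
\]
As $0\le\bbD\le\bbx(\nu)$, it follows that
\[
(\bbr-\bbv)\cdot\bbD\ \le\ \sum_{j\in A}(r_j-v_j)\,x_j(\nu)\ \le\ \epsilon\|\bbr\|_1 .
\]
By Lemma~\ref{lem:basic}(d),
\[
d-f(\mu)\ \ge\ \bbv\cdot(\bbx(\nu)+\epsilon\one)-\bbv\cdot\bbx(\mu)\ \ge\ \bbv\cdot\bbD\ \ge\ \frac{\nu-\mu}{\nu}-\epsilon\|\bbr\|_1 .
\]
As $\epsilon\to0$, monotonicity and upper semicontinuity of $D$ give $d\to f(\nu)$. This proves \eqref{eq:up}.

\paragraph{Case 2: $0<\mu<\nu\le1$.}
Take $\epsilon>0$ with $\mu+\epsilon\|\bbw\|_1\le1$, and let
\[
d=D(\bbx(\mu)+\epsilon\one),\qquad
\bbz=\frac{\bbx(\mu)+\epsilon\one}{d},\qquad
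\bbv=\bbq(\bbz),\qquad
\bbr=\frac{\bbw}{\mu}.
\]
By Lemma~\ref{lem:basic}(b), $d\le1$, so $\bbz>\bbx(\mu)$. Claim~\ref{clm:gs}, with $A=\{j:v_j>r_j\}$, gives $\sum_{j\in A}v_jz_j\le\sum_{j\in A}r_jx_j(\mu)$. Each term on the left strictly exceeds the corresponding term on the right, so $A$ is empty. Thus $\bbv\le\bbr$, and Lemma~\ref{lem:basic}(d) gives
\[
f(\nu)\ \le\ \bbv\cdot\bbx(\mu)+\bbv\cdot\bbD\ \le\ d+\bbr\cdot\bbD\ =\ d+\frac{\nu-\mu}{\mu}.
\]
As $\epsilon\to0$, $d\to f(\mu)$. This proves \eqref{eq:down}.

\medskip
Finally, the case $\lambda=1$ is immediate, so let $\lambda\ne1$. Sum \eqref{eq:up} if $\lambda>1$, or \eqref{eq:down} if $\lambda<1$, over the $N$ intervals between consecutive points $\lambda^{k/N}$, $k=0,\dots,N$. In both cases we get
\[
f(\lambda)\ \ge\ 1+N\big(1-\lambda^{-1/N}\big).
\]
The right side tends to $1+\log\lambda$ as $N\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}\label{sec:pf-universal}

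\begin{proof}[Proof of the equivalence]
Lemma~\ref{lem:sum} with $\bbp=\tilde\bbp$ shows that (ii) implies (iii), and (iii) clearly implies (i). So suppose that an informed rule has worst-case regret $R_T=o(T)$. Fix $\bbp,\bbq>0$, and put $\bby=\demand(\bbp)$ and $\bbx=\demand(\bbq)$. We will see that while the price stays at $\bbq$, the rule must mostly buy bundles close to $\bbx$. We then change the price so that these bundles are measured against $\bby$.

Let $B=\{\bbz\ge0:\bbq\cdot\bbz\le1\}$. By Lemma~\ref{lem:basic} and uniqueness of demand, $D_\bbx\le1$ on $B$, with equality only at $\bbx$. Fix $\delta>0$. The set $\{\bbz\in B:D_\bby(\bbz)\ge D_\bby(\bbx)+\delta\}$ is compact and does not contain $\bbx$. By upper semicontinuity, $D_\bbx$ is bounded away from $1$ on it. Since $D_\bby$ is bounded on $B$, there is a constant $M\ge0$ such that
\begin{equation}\label{eq:near}
D_\bby(\bbz)\ \le\ D_\bby(\bbx)+\delta+M\big(1-D_\bbx(\bbz)\big)\qquad\text{for all }\bbz\in B .
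\end{equation}

Fix an integer $N\ge2$ and let $T=Nk$. First let the price be $\bbq$ in all rounds. The regret is then $\sum_t(1-D_\bbx(\bbx^t))$, a sum of nonnegative terms. By \eqref{eq:near},
\begin{equation}\label{eq:phase}
\mathbb E\sum_{t=0}^{k-1}D_\bby(\bbx^t)\ \le\ k\big(D_\bby(\bbx)+\delta\big)+MR_T .
\end{equation}
Next let the price be $\bbq$ in the first $k$ rounds and $\bbp'$ afterwards, where $p_j'=p_j(p_j/q_j)^{1/(N-1)}$. The geometric mean of this sequence is $\bbp$, so its benchmark is $\bby$. The first $k$ bundles have the same distribution as before, so \eqref{eq:phase} still holds. Each later bundle has $D_\bby(\bbx^t)\le1/c_\bby(\bbp')$ by Lemma~\ref{lem:basic}(b). Hence
\[
Nk-R_T\ \le\ k\big(D_\bby(\bbx)+\delta\big)+MR_T+\frac{(N-1)k}{c_\bby(\bbp')}.
\]
Divide by $k$, let $k\to\infty$, and then let $\delta\to0$. This gives
\[
D_\bby(\bbx)\ \ge\ 1+(N-1)\left(1-\frac1{c_\bby(\bbp')}\right).
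\]
By Lemma~\ref{lem:basic}(c), $c_\bby(\bbp')=1+\frac1{N-1}\sum_js_j(\bbp)\log(p_j/q_j)+o(1/N)$. Letting $N\to\infty$ yields \eqref{eq:key}.
\end{proof}

The next two examples prove the last sentence of the theorem.

\begin{example}[Normal goods without GS]\upshape
Let $u(\bbx)=(x_1^\rho+x_2^\rho)^{1/\rho}$ for any $\rho<0$, extended by zero on the boundary. It satisfies Assumption~\ref{as:reg}, and both goods are normal because $u$ is homogeneous. With $\kappa=\rho/(\rho-1)\in(0,1)$, we have $s_j(\bbp)=p_j^\kappa/(p_1^\kappa+p_2^\kappa)$ and
\[
D_\bby(\demand(\bbq))=\Big(\sum_js_j(\bbp)(q_j/p_j)^\kappa\Big)^{-1/\kappa}.
\]
Choose $\bbp$ with $s_1(\bbp)=\epsilon$, and let $\bbq=(p_1\exp(1/(2\epsilon)),\,p_2)$. The right side of \eqref{eq:key} is $1/2$. The left side is at most $\epsilon^{-1/\kappa}\exp(-1/(2\epsilon))$, which tends to zero with $\epsilon$.
\end{example}

\begin{example}[GS without normal goods]\upshape
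Let $u(\bbx)=x_1\exp(x_2+x_2^2/2)$, a variant of a utility of \citet{Liebhafsky69}. The function $\exp(-x_2-x_2^2/2)$ is strictly convex on $x_2\ge0$, so $u$ is quasi-concave with unique demand, and Assumption~\ref{as:reg} holds. The demand has $x_2=0$ if $p_2\ge1$, and otherwise $x_2+1/(1+x_2)=1/p_2$. In both cases $p_1x_1=1/(1+x_2+x_2^2)$. So $x_2$ does not depend on $p_1$, and $x_1$ is nondecreasing in $p_2$. Thus GS holds.

Take $\bbp=(4/7,6/7)$ and $\bbq=(1,1)$. Then $\bby=(1,1/2)$ and $\demand(\bbq)=(1,0)$. The left side of \eqref{eq:key} is at most $\bbp\cdot\demand(\bbq)=4/7<0.58$. The right side is $1+\frac47\log\frac47+\frac37\log\frac67>0.61$.
\end{example}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}

\begin{proof}
Let $u(\bbx)=(\sum_jx_j^\rho)^{1/\rho}$ with $0<\rho<1$. This CES utility satisfies both assumptions, and $u(\bbx)\le m^{1/\rho-1}\|\bbx\|_1$.

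Given a blind rule, choose a good $J$ with $\mathbb E\,b_J^0\le1/m$. In round $0$, let good $J$ have price $1/m$ and every other good have price $L$. In all later rounds, let all prices be $1$. Then $\mathbb E\sum_t\|\bbx^t\|_1\le T+1/L$. At the benchmark prices the buyer can afford $1/\tilde p_J$ units of good $J$, so $u(\bby)\ge1/\tilde p_J$. Therefore
\[
\mathbb E\,\Reg_T\ \ge\ T-m^{1/\rho-1}\,(T+1/L)\,\tilde p_J .
\]
The right side does not depend on the rule, and it tends to $T(1-\tilde p_J)$ as $\rho\to1$ and $L\to\infty$.

For the geometric mean, $\tilde p_J=m^{-1/T}$, and $T(1-\tilde p_J)\to\log m$ as $T\to\infty$. For the power mean, $\tilde p_J=(1+(m^\theta-1)/T)^{-1/\theta}$, and the limit is $(m^\theta-1)/\theta$. It remains to choose $T$ large, and then $\rho$ close to $1$ and $L$ large.
\end{proof}

\section{Setting of Fisher markets}\label{sec:fisher}

There are now $n$ buyers with budgets $e_i>0$, where $\sum_ie_i=1$, and one unit of each good per round. In round $t$, buyer $i$ places nonnegative bids $b_{ij}^t$ that total at most $e_i$. The price of good $j$ is $p_j^t=\sum_ib_{ij}^t$, and buyer $i$ receives $x_{ij}^t=b_{ij}^t/p_j^t$.

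We call buyer $i$ a \emph{follower} if her utility $u_i$ satisfies Assumptions~\ref{as:reg} and~\ref{as:gs}, she starts with bids $e_i/m$, and afterwards she bids $e_i$ times the shares in \eqref{eq:pr}. The other buyers may have any preferences, and may bid adaptively or collude. We assume that there is at least one follower, so all prices are positive. We write $\bar\bbx_i=\frac1T\sum_t\bbx_i^t$, and we write $\demand_i$ and $D_{i,\bby}$ for the demand and the quantity index of $u_i$.

\paragraph{Approximate equilibrium}
The next definition serves for both kinds of market.

\begin{definition}\label{def:eq}
Let $0\le\varepsilon<1$. An allocation $\bbx$ and prices $\bbp>0$ form an $\varepsilon$-equilibrium for incomes $I_1,\dots,I_n>0$ if
\begin{enumerate}
\item $\sum_i\bbx_i=\one$;
\item $u_i(\bbx_i/(1-\varepsilon))\ge u_i(\demand_i(\bbp,I_i))$ for every $i$;
\item $\sum_i(\bbp\cdot\bbx_i-I_i)^+\le\varepsilon\sum_iI_i$.
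\end{enumerate}
\end{definition}

For $\varepsilon=0$ this is a competitive equilibrium. The second condition holds for each agent, however small her income. The third bounds only the total overspending.

\begin{theorem}\label{thm:fisher}
Let $T>\log m$ and $\varepsilon=(\log m)/T$.
\begin{enumerate}[(a)]
\item Every follower $i$ has $u_i(\bar\bbx_i/(1-\varepsilon))\ge u_i(\demand_i(\tilde\bbp,e_i))\ge u_i(e_i\one)$.
\item No nonempty set $S$ of followers can divide the bundle $(\sum_{i\in S}e_i)\one$ into bundles $\bbz_i$ with $u_i(\bbz_i)>u_i(\bar\bbx_i/(1-\varepsilon))$ for all $i\in S$.
\item If all buyers are followers, then $(\bar\bbx,\tilde\bbp)$ is an $\varepsilon$-equilibrium for the incomes $e_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
By the inequality of arithmetic and geometric means, $\tilde\bbp\cdot\one\le1$. Follower $i$ behaves as a unit-budget PR buyer who faces the prices $\bbp^t/e_i$. So Theorem~\ref{thm:regret} gives the first inequality in (a). The second holds because $\tilde\bbp\cdot(e_i\one)\le e_i$.

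For (b), part (a) shows that such bundles would have $\tilde\bbp\cdot\bbz_i>e_i$ for all $i\in S$. Summing over $S$ contradicts $\tilde\bbp\cdot\one\le1$.

For (c), the first condition of Definition~\ref{def:eq} holds in every round, and the second is (a). A bundle that is at least as good as the demand costs at least the whole income, by Lemma~\ref{lem:basic}(c). So the numbers $\tilde\bbp\cdot\bar\bbx_i-(1-\varepsilon)e_i$ are nonnegative, and
\[
\sum_i(\tilde\bbp\cdot\bar\bbx_i-e_i)^+\ \le\ \sum_i\big(\tilde\bbp\cdot\bar\bbx_i-(1-\varepsilon)e_i\big)\ =\ \tilde\bbp\cdot\one-(1-\varepsilon)\ \le\ \varepsilon.\qedhere
\]
\end{proof}

\section{Setting of Exchange markets}\label{sec:exchange}

In an exchange market, agent $i$ brings an endowment $\bbo_i\ge0$ to every round, where $\bbo_i\ne\mathbf 0$ and $\sum_i\bbo_i=\one$. Her income at prices $\bbp$ is $\bbp\cdot\bbo_i$.

\subsection{Lazy Proportional Response Dynamics}

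We use the lazy dynamics of \citet{BDR21}, in the form given by \citet{CCT25}. Agent $i$ holds money $B_i^t$, where $B_i^0>0$ and $\sum_iB_i^0=1$. She places nonnegative bids with total $e_i^t\le B_i^t$. Prices and allocations are determined as in Section~\ref{sec:fisher}, and
\[
B_i^{t+1}=B_i^t-e_i^t+\bbp^t\cdot\bbo_i .
\]
Balances stay nonnegative and sum to one.

A follower satisfies Assumptions~\ref{as:reg} and~\ref{as:gs} and spends $e_i^t=\alpha_iB_i^t$ for a fixed $\alpha_i\in(0,1]$. She splits this amount equally in round $0$, and according to \eqref{eq:pr} afterwards. The choice $\alpha_i=1$ is the non-lazy rule. The other agents spend and save as they wish. We again assume that there is a follower. By induction, her balance, her bids and all prices remain positive.

\subsection{Regret and Convergence Result}

\begin{theorem}\label{thm:exchange}
For a follower $i$, let $\bby_i=\demand_i(\tilde\bbp,\tilde\bbp\cdot\bbo_i)$ and
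\[
R_i=\log m+\frac1{\alpha_i}\log\frac1{B_i^0}.
\]
Then $\sum_tD_{i,\bby_i}(\bbx_i^t)\ge T-R_i$ for every $T$. Let $R$ be the largest $R_i$ among the followers. If $T>R$ and $\varepsilon=R/T$, the following hold.
\begin{enumerate}[(a)]
\item Every follower $i$ has $u_i(\bar\bbx_i/(1-\varepsilon))\ge u_i(\bby_i)\ge u_i(\bbo_i)$.
\item No nonempty set $S$ of followers can divide the bundle $\sum_{i\in S}\bbo_i$ into bundles $\bbz_i$ with $u_i(\bbz_i)>u_i(\bar\bbx_i/(1-\varepsilon))$ for all $i\in S$.
\item If all agents are followers, then $(\bar\bbx,\tilde\bbp)$ is an $\varepsilon$-equilibrium for the incomes $\tilde\bbp\cdot\bbo_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $I_i=\tilde\bbp\cdot\bbo_i$, and let $\tilde e_i$ be the geometric mean of $e_i^0,\dots,e_i^{T-1}$. Follower $i$ behaves as a unit-budget PR buyer who faces the prices $\bbp^t/e_i^t$, whose geometric mean is $\tilde\bbp/\tilde e_i$. Lemmas~\ref{lem:key} and~\ref{lem:sum}, with the reference price $\tilde\bbp/I_i$, give
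\begin{equation}\label{eq:ex}
\sum_tD_{i,\bby_i}(\bbx_i^t)\ \ge\ T+T\log\frac{\tilde e_i}{I_i}-\log m .
\end{equation}
Her spending satisfies $e_i^{t+1}=(1-\alpha_i)e_i^t+\alpha_i\,\bbp^t\cdot\bbo_i$. By concavity of the logarithm,
\[
\log e_i^{t+1}\ \ge\ (1-\alpha_i)\log e_i^t+\alpha_i\log(\bbp^t\cdot\bbo_i).
\]
Summing over $t$ and dividing by $\alpha_i$ gives
\[
T\log\tilde e_i\ \ge\ \sum_t\log(\bbp^t\cdot\bbo_i)-\frac1{\alpha_i}\log\frac{e_i^T}{e_i^0}.
\]
Here $e_i^T/e_i^0=B_i^T/B_i^0\le1/B_i^0$. By H\"older's inequality,
\[
I_i=\sum_j\prod_t(p_j^t\,\omega_{ij})^{1/T}\ \le\ \prod_t(\bbp^t\cdot\bbo_i)^{1/T}.
\]
Hence $T\log(\tilde e_i/I_i)\ge-\alpha_i^{-1}\log(1/B_i^0)$, and \eqref{eq:ex} gives the first assertion.

Part (a) follows from Lemma~\ref{lem:basic}(a), together with the fact that $\bbo_i$ is affordable with income $I_i$. For (b), such bundles would have $\tilde\bbp\cdot\bbz_i>I_i$ for all $i\in S$, although their total cost is $\sum_{i\in S}I_i$. For (c), the first two conditions of Definition~\ref{def:eq} are immediate. As in the proof of Theorem~\ref{thm:fisher}, the numbers $\tilde\bbp\cdot\bar\bbx_i-(1-\varepsilon)I_i$ are nonnegative. They sum to $\varepsilon\sum_iI_i$, because $\sum_iI_i=\tilde\bbp\cdot\one$. This gives the third condition.
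\end{proof}

\section{Conclusion}

A buyer with GS demand and normal goods has a reason to use PR that does not depend on the other buyers. Under our regularity assumption, she loses at most $\log m$ rounds of consumption relative to her demand at the geometric mean prices, and no blind rule does better on this class. Applying the bound to every agent gives $O(1/T)$ rates for time averages in Fisher and exchange markets.

Two questions remain open. Theorem~\ref{thm:universal} identifies the preferences that admit sublinear regret through inequality \eqref{eq:key}, and it would be useful to describe them through substitution and income effects. Also, our approximate equilibria bound overspending only in total. We do not know whether each agent's own budget constraint can be met to a comparable relative error in a comparable number of rounds.

\end{document}
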